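\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\OP}{\mathcal{O}_{\Pro}}
\newcommand{\oP}{o_{\Pro}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Cor}[The]{Corollary}
\newtheorem{Prop}[The]{Proposition}
\newtheorem{Rmk}[The]{Remark}
\newtheorem{Ass}{Assumption}

\begin{document}

\title{Sharp confidence sets for a change point\\ triggered by unknown capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a change in the parameter of an exponential family which occurs when a cumulative sum of the data first violates a capacity constraint. The capacities are unknown and may vary arbitrarily in time. Already for a constant capacity, the classical limit law of the change point estimator fails, and the coverage of the nominal $95\%$ likelihood ratio confidence set can drop to about $66\%$. Our main result determines the worst case over all capacities, including the leading constant. With critical value $c$, the limiting non-coverage probability is at most $(4c+11+\log(1+c/2))e^{-c}$, while affine capacities come arbitrarily close to $(4c-1+o(1))e^{-c}$. Thus the smallest uniformly valid critical value is $\log(1/\alpha)+\log\log(1/\alpha)+\log 4+o(1)$, and at level $95\%$ it lies between $6.15$ and $6.67$. The proof rests on a sharp gradient inequality for Brownian motion killed outside moving convex sets. A second version, with a larger constant, holds for arbitrary Borel sets and gives a finite-sample bound for normal data.
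\end{abstract}

\section{Introduction}

After a structural change has been detected, one wants a confidence set for its location. The standard choice consists of all locations whose profile log-likelihood is within a constant $c$ of the maximum (cf.\ Worsley \cite{W86} and Siegmund \cite{S88}). If the true location is deterministic and the change is small, the log-likelihood behaves locally like a two-sided Brownian motion with drift $-|s|/2$. The limiting coverage is then $(1-e^{-c})^2$, and the rescaled estimator converges to the argmax of this process. We refer to Cs\"org\H{o} and Horv\'ath \cite{CH97} for this theory.

Milbradt \cite{M22} asked what remains of it when the change is caused by the data. Her motivation is the European intraday electricity market, where trading switches regime once the net order flow has used up the transmission capacity. The flow is observed, but the capacity often is not. Theorems 4.10 and 4.12 of \cite{M22} state that the classical rate and the classical limit law carry over to data-dependent locations. The argument for the limit law shows convergence in distribution uniformly over deterministic locations. This does not permit the substitution of a location which depends on the data, and we shall see that the conclusion fails for the threshold rule used in the simulations of \cite{M22}. The problem of constructing valid confidence sets therefore remains.

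Data-dependent change times are familiar in sequential detection, where they lead to Lorden's criterion (cf.\ Ritov \cite{R90} and Moustakides \cite{Mo08}). That theory concerns detection delays. The distribution-free confidence sets of Hore and Ramdas \cite{HR26a,HR26b} require a fixed location and exchangeable segments. Saha and Ramdas \cite{SR26} localize a change after a sequential alarm, so the data determine the end of the sample and not the change. In threshold models (cf.\ e.g.\ \cite{K10,CS26}) the regime depends on the current state, but the threshold is a finite-dimensional parameter. We know of no earlier calibration of confidence sets which is valid when the trigger contains an unknown function.

In this work, the change occurs when one of finitely many cumulative flows crosses its capacity. We impose no regularity on the capacities, so they cannot be estimated and there is no single limit law. For an affine capacity, we find that one arm of the Brownian motion is replaced by a three-dimensional Bessel process when the flow is perfectly correlated with the log-likelihood ratio. The non-coverage probability then rises from about $2e^{-c}$ to about $4ce^{-c}$. An irregular capacity could conceivably be much worse, by catching mainly those paths which already look as if the change had happened. Our main result, Theorem \ref{thm:main}, excludes this:
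\[
\limsup_{n\to\infty}\ \sup_{\text{capacities}}\ \Pro[\text{non-coverage}]\ \le\ \big(4c+11+\log(1+c/2)\big)e^{-c}.
\]
Hence affine capacities are least favourable among all capacities, up to a factor which tends to one as $c\to\infty$. In practice it suffices to replace the $95\%$ critical value $3.68$ by $6.67$. The statistician needs to know neither the capacities nor the flows. The theorem also establishes the rate asserted in \cite{M22} for these triggers, with explicit exponential tails.

For the proof we run a Brownian motion backwards from the moment of the change. It then has drift $u_x/u$, where $u$ is the density of the paths which have not yet triggered. We have no pointwise control of this drift. We show instead that $\iint(u_x-yu)^+\,dx\,dt\le 1/y$ for every $y>0$, up to a negligible initial term, and that the Bessel drift gives equality. This estimate leads to a differential inequality for the tail of the likelihood ratio. It also shows that passage times are stable under small perturbations, uniformly over all boundaries, which lets us pass from Brownian motion to exponential families.

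\medskip
\textbf{Structure of this paper:} Section \ref{sec:setup} describes the model. Section \ref{sec:bm} contains the inequalities for Brownian motion. In Section \ref{sec:alt} we prove the main theorem, the limit law for affine capacities, and a finite-sample bound. Section \ref{sec:num} gives numerical values.

\medskip
\textbf{Notation:} We write $\|\cdot\|$ for the euclidean norm and $x^\pm:=\max\{\pm x,0\}$. The heat kernel is $p_t(x):=(2\pi t)^{-1/2}e^{-x^2/(2t)}$ for $t>0$, and $p_t:=0$ for $t\le0$. Primes on kernels denote derivatives in $x$.

\section{Setup}\label{sec:setup}

Let $f(x;\theta)=\exp(\theta^TT(x)-A(\theta))$, $\theta\in\Theta\subset\R^d$, be an exponential family of densities with respect to a $\sigma$-finite measure. Let $(X_{1,i})_{i\ge1}$ and $(X_{2,i})_{i\ge1}$ be independent iid sequences with parameters $\theta_1$ and $\theta_2$. As in \cite{M22}, we observe $X_i=X_{1,i}$ for $i\le k_n^*$ and $X_i=X_{2,i}$ for $k_n^*<i\le n$. Both parameters are unknown and depend on $n$. We put
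\[
\Delta:=\theta_2-\theta_1,\qquad \delta^2:=\Delta^TA''(\theta_1)\Delta .
\]

\begin{Ass}\label{ass:size}
The parameters $\theta_1,\theta_2$ converge to an interior point $\theta_A$ of $\Theta$ at which $A''$ is positive definite. Moreover, $n\delta^2\to\infty$ and $\delta\log n\to0$.
\end{Ass}

\begin{Ass}\label{ass:trigger}
Let $\gamma\in(0,1/2)$. Let $\phi_1,\dots,\phi_J$ be fixed real functions which, under $\theta_A$, have positive variance and a finite moment generating function near zero. The change point is
\[
k_n^*:=\min\Big\{k\ge\gamma n:\ \sum_{i=1}^k\phi_j(X_{1,i})<\kappa_j(k)\text{ for some }j\le J\Big\}\wedge\lfloor(1-\gamma)n\rfloor ,
\]
where the capacities $\kappa_j(k)\in[-\infty,\infty]$ are arbitrary and may depend on $n$.
\end{Ass}

The choice $\phi_2=-\phi_1$ describes a net flow which leaves a moving corridor. The stopping rule simulated in \cite{M22} has $J=1$, $\phi_1(x)=x$ and a constant capacity. We write $\sup_\kappa$ for the supremum over all capacities. Bounds which are uniform in $\kappa$ extend, by conditioning, to random capacities independent of the two sequences.

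The log-likelihood and its profile are
\[
\ell(k;\vartheta_1,\vartheta_2):=\sum_{i\le k}\log f(X_i;\vartheta_1)+\sum_{k<i\le n}\log f(X_i;\vartheta_2),\qquad
S_n(k):=\sup_{\vartheta_1,\vartheta_2\in\Theta}\ell(k;\vartheta_1,\vartheta_2).
\]
Up to a term which does not depend on $k$, this is the statistic of \cite{CH97,M22}. It may be infinite near the ends of the sample, so we restrict $k$ to the set $I_n$ of integers in $[\gamma n/2,\,n-\gamma n/2]$. Let $\hat k_n$ be a maximizer of $S_n$ over $I_n$, and define the confidence set
\[
\mathcal C_n(c):=\{k\in I_n:\ S_n(k)\ge S_n(\hat k_n)-c\},\qquad c\ge0 .
\]

\section{Brownian motion before an exit time}\label{sec:bm}

Let $W$ be a standard Brownian motion, let $0=t_0<t_1<\dots<t_N$, and let $D_1,\dots,D_N\subset\R$ be Borel sets with $D_N=\emptyset$. We call
\[
\sigma:=\min\{t_j:\ j\ge1,\ W(t_j)\notin D_j\}
\]
an \emph{exit time}. We call it \emph{convex} if all $D_j$ are intervals. For $0\le s\le\sigma$ and $t_*\ge0$, put
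\[
Z(s):=W(\sigma-s)-W(\sigma)-\frac s2,\qquad M(t_*):=\max_{0\le s\le(\sigma-t_*)^+}Z(s).
\]

\begin{The}[Tail of the reversed likelihood ratio]\label{thm:bm}
Let $x>0$.
\begin{enumerate}
\item[i)] For every exit time,
\[\Pro[M(0)\ge x]\le\big(11x+24+\log(1+x/2)\big)e^{-x}.\]
\item[ii)] For every convex exit time and every $t_*>0$,
\[\Pro[M(t_*)\ge x]\le\Big(4x+10+\log(1+x/2)+\frac{2(x+2)^2}{\sqrt{t_*}}\Big)e^{-x}.\]
\end{enumerate}
\end{The}

\begin{Rmk}\label{rmk:multi}
The theorem remains true if $\sigma$ is the exit time of a multidimensional Brownian motion from Borel sets, respectively convex Borel sets, and $W$ is a linear functional of that motion with unit variance. Indeed, we may condition on the components independent of $W$, and the section of a convex set by a line is an interval.

No such bound holds for general stopping times. The first time $t$ at which $\max_{r\le t}\{W(r)-W(t)-(t-r)/2\}$ reaches $x$ is almost surely finite, and at this time $M(0)=x$.
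\end{Rmk}

The proof needs two preparations. For $t>0$ outside the grid, let $u(t,\cdot)$ be the sub-probability density of $W(t)$ on $\{\sigma>t\}$. It is smooth, and either strictly positive or identically zero. The strong Markov property gives the usual first passage decomposition
\begin{equation}\label{eq:fortet}
u(t,x)=p_t(x)-\E\big[p_{t-\sigma}(x-W(\sigma))\big].
\end{equation}

\begin{Prop}[A gradient inequality]\label{prop:grad}
Let $y>0$.
\begin{enumerate}
\item[i)] For every exit time, $\displaystyle\int_0^\infty\!\!\int_\R(u_x-yu)^+\,dx\,dt\le\frac{11}{4y}$.
\item[ii)] For every convex exit time and $t_*>0$, $\displaystyle\int_{t_*}^\infty\!\!\int_\R(u_x-yu)^+\,dx\,dt\le\frac1y+\frac1{4y^2\sqrt{t_*}}$.
\end{enumerate}
\end{Prop}

The left-hand sides are expected time integrals of $(u_x/u-y)^+$ along the path. For the drift $1/\mathcal R$ of a three-dimensional Bessel process $\mathcal R$ started at zero, whose expected occupation density is $2r$, the corresponding quantity is $\int_0^{1/y}(1/r-y)\,2r\,dr=1/y$. This is why part ii) leads to the sharp constant.

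\begin{proof}
By Brownian scaling we may assume $y=1$.

\emph{A kernel.} For $t>0$, define the even function
\begin{equation}\label{eq:h}
h_t(x):=\int_{-1}^1p_t(x+a)\,da-p_t(x-1)-p_t(x+1)=-\frac12\int_{-1}^1(1-a^2)\,p_t''(x+a)\,da ,
\end{equation}
where the second form follows by two integrations by parts. Put $h_t:=0$ for $t\le0$. The first form shows $h_t(0)>0$. The second form and the heat equation give
\begin{equation}\label{eq:mass}
\int_0^\infty h_t(0)\,dt=-\int_0^\infty\frac{d}{dt}\Big(\int_{-1}^1(1-a^2)p_t(a)\,da\Big)dt=1 .
\end{equation}
Let $q_t(x):=p_t(x)-p_t'(x)=(1+x/t)p_t(x)$. With $w=x/t$, we compute
\begin{equation}\label{eq:hprime}
h_t'(x)=q_t(1+x)-q_t(1-x)=2p_t(x)e^{-1/(2t)}\big(w\cosh w-(1+1/t)\sinh w\big).
\end{equation}
On $(0,\infty)$ the function $w\coth w$ increases from $1$ to $\infty$ and is smaller than $1+w$. Hence there is an $x_t>1$ such that $h_t$ decreases on $[0,x_t]$ and increases to zero on $[x_t,\infty)$. With $r_t:=-h_t(x_t)$, we obtain
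\begin{equation}\label{eq:shape}
-r_t\le h_t(x)\le h_t(0)\quad(x\in\R),\qquad\int_0^\infty|h_t'(x)|\,dx=h_t(0)+2r_t .
\end{equation}
Since $x_t>1$, the first form in \eqref{eq:h} gives $r_t\le p_t(0)=a_1t^{-1/2}$, where $a_1:=(2\pi)^{-1/2}$. The second form gives $r_t\le\frac23\max p_t''=a_2t^{-3/2}$, where $a_2:=\frac43e^{-3/2}a_1$. Therefore,
\begin{equation}\label{eq:r}
\int_0^\infty r_t\,dt\le4\sqrt{a_1a_2}<\frac78,\qquad\int_{t_*}^\infty r_t\,dt\le\frac{2a_2}{\sqrt{t_*}}<\frac1{4\sqrt{t_*}} .
\end{equation}

\emph{Proof of ii).} Log-concavity is preserved by restriction to an interval and by convolution with a normal density (Pr\'ekopa \cite{P73}). Hence $u(t,\cdot)$ is log-concave. As it is also integrable, the set $\{u_x(t,\cdot)>u(t,\cdot)\}$ is empty or equal to $(-\infty,b)$ for some finite $b=b(t)$. In the latter case, $u\ge0$ and \eqref{eq:fortet} yield
\begin{align*}
\int_\R(u_x-u)^+dx&=u(t,b)-\int_{-\infty}^bu(t,x)\,dx\le u(t,b)+u(t,b-2)-\int_{b-2}^bu(t,x)\,dx\\
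&=-h_t(b-1)+\E\big[h_{t-\sigma}(b-1-W(\sigma))\big].
\end{align*}
By \eqref{eq:shape}, in both cases the integral is at most $r_t+\E[h_{t-\sigma}(0)]$. Integrating over $t>t_*$ and using \eqref{eq:mass} and \eqref{eq:r} proves ii).

\emph{Proof of i).} Let $g(s):=(2\pi)^{-1/2}s^{-5/2}e^{-1/(2s)}$ and define
\[
\mathcal Dv(t,x):=v_x(t,x)-v(t,x)+\int_0^\infty g(s)\,v(t-s,x-1)\,ds .
\]
For $a>0$, the Laplace transforms in $t$, at the point $z^2/2$, of $p_t(a)$, $(a/t)p_t(a)$ and $g(t)$ are $e^{-za}/z$, $e^{-za}$ and $(1+z)e^{-z}$. Comparing transforms gives
\[\int_0^\infty g(s)\,p_{t-s}(x-1)\,ds=q_t(1+|x-1|).\]
By \eqref{eq:hprime}, it follows that $\mathcal Dp(t,x)=h_t'(1-x)\1_{\{x<1\}}$. Thus \eqref{eq:mass}, \eqref{eq:shape} and \eqref{eq:r} show $\iint|\mathcal Dp|\le1+7/4$. Since $u\ge0$ and $\mathcal D$ commutes with translations, \eqref{eq:fortet} implies
\[
(u_x-u)^+(t,x)\le(\mathcal Du)^+(t,x)\le(\mathcal Dp)^+(t,x)+\E\big[(\mathcal Dp)^-(t-\sigma,x-W(\sigma))\big].
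\]
The integral of the right-hand side is $\iint|\mathcal Dp|\le11/4$.
\end{proof}

The next lemma is the classical time reversal formula (cf.\ \cite{HP86}), applied between consecutive grid points. Here it matters that the decision to stop depends only on the current position. Let $\psi:=u_x/u$, with $\psi:=0$ where this is undefined, and write $\psi_s:=\psi(\sigma-s,W(\sigma-s))$.

\begin{Lem}\label{lem:rev}
We have $Z(s)=\beta(s)+\int_0^s(\psi_r-\frac12)\,dr$ for $0\le s\le\sigma$. Conditionally on $\sigma$, the process $\beta$ is a Brownian motion in the filtration generated by $(W(t))_{t\ge\sigma-s}$, $0\le s\le\sigma$.
\end{Lem}

\begin{proof}
Fix $i<j$ with $\Pro[\sigma=t_j]>0$. Under $\Pro[\,\cdot\mid\sigma>t_i]$, the process $(W(t))_{t\ge t_i}$ is a Brownian motion with a random starting point. For $t\in(t_i,t_{i+1})$, its density is proportional to $u(t,\cdot)$.

Given $W(t_i)$ and the path after $t_{i+1}$, its reversal on $[t_i,t_{i+1}]$ is a Brownian bridge, with drift $(W(t_i)-W(t))/(t-t_i)$. The absolute mean of this drift is at most $(t-t_i)^{-1/2}$, which is integrable. Its conditional expectation given $(W(r))_{r\ge t}$ is $\psi(t,W(t))$, because $p_r'(x-w)=r^{-1}(w-x)p_r(x-w)$. Hence, on this interval, the reversed path minus the integral of $\psi$ is a martingale in the filtration generated by $(W(r))_{r\ge t}$.

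The event $\{\sigma=t_j\}$ is the intersection of $\{\sigma>t_i\}$ with an event determined by $(W(r))_{r\ge t_{i+1}}$. The latter belongs to the initial $\sigma$-field of the reversed filtration on this interval. So the martingale property also holds under $\Pro[\,\cdot\mid\sigma=t_j]$. Concatenating the intervals and applying L\'evy's characterization finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bm}]
In case i), put $t_*:=0$ and $L:=11/4$. In case ii), put $L:=1+(x+2)/(2\sqrt{t_*})$. In both cases Proposition \ref{prop:grad} gives
\begin{equation}\label{eq:L}
\int_{t_*}^\infty\E\big[\1_{\{\sigma>t\}}(\psi(t,W(t))-y)^+\big]\,dt\le\frac Ly\qquad\text{for all }y\ge\frac1{2x+4}.
\end{equation}
Let $\zeta:=(\sigma-t_*)^+$ and $m(a):=\min\{1,e^a\}$. For $a\in\R$, define
\[
U(a):=\E\int_0^\zeta e^{Z(s)}\1_{\{Z(s)<a\}}\psi_s^+\,ds,\qquad V(a):=\E\int_0^\zeta e^{Z(s)}\1_{\{Z(s)<a\}}\,ds .
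\]
By Lemma \ref{lem:rev}, $de^Z=e^Z\psi_s\,ds+e^Zd\beta$. Stopping at $\zeta$ or when $Z$ reaches $x$, we find
\begin{equation}\label{eq:step1}
e^x\,\Pro[M(t_*)\ge x]\le1+U(x).
\end{equation}

\emph{Bounding $U$ by $V$.} On $\{\sigma>t\}$, the variable $e^{Z(\sigma-t)}=\exp(W(t)-W(\sigma)-(\sigma-t)/2)$ has conditional mean one given $(W(r))_{r\le t}$, by optional stopping. Hence the conditional mean of $e^{Z(\sigma-t)}\1_{\{Z(\sigma-t)<a\}}$ is at most $m(a)$. We use $\psi^+\le(\psi-y)^++y$ and substitute $t=\sigma-s$ in the first resulting term. Then \eqref{eq:L} gives
\begin{equation}\label{eq:step2}
U(a)\le\frac{L\,m(a)}y+yV(a)\qquad\text{for all }y\ge\frac1{2x+4}.
\end{equation}

\emph{Bounding $V$ by $U$.} The function $\varphi(z):=\int_{-\infty}^a\min\{e^z,e^b\}\,db$ is non-negative and bounded. Its derivative $\varphi'(z)=e^z(a-z)^+$ is bounded and Lipschitz, and $\varphi''(z)-\varphi'(z)=-e^z\1_{\{z<a\}}$ for $z\ne a$. It\^o's formula yields
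\[
0\le\E[\varphi(Z(\zeta))]=\varphi(0)+\E\int_0^\zeta\varphi'(Z(s))\psi_s\,ds-\frac12V(a).
\]
Here $\varphi(0)=\int_{-\infty}^am(b)\,db$, and by Fubini's theorem the middle term is at most $\int_{-\infty}^aU(b)\,db$. Therefore,
\begin{equation}\label{eq:step3}
V(a)\le F(a):=2\int_{-\infty}^a\big(m(b)+U(b)\big)\,db .
\end{equation}

\emph{The differential inequality.} Since $\sigma$ is bounded, $V(a)=\mathcal O(e^a)$ as $a\to-\infty$. By \eqref{eq:step2}, $F$ is finite and $F(a)=\mathcal O(e^a)$ as well. Combining \eqref{eq:step2} and \eqref{eq:step3}, we get for almost every $a$
\[
F'(a)\le2m(a)(1+L/y)+2yF(a)\qquad\text{for all }y\ge\frac1{2x+4}.
\]
For $a\le0$, we choose $y=1/4$. Then $(e^{-a/2}F)'\le2(1+4L)e^{a/2}$, and so $F(0)\le4(1+4L)$. For $0\le a\le x$, we choose $y=1/(2a+4)$. Then
\[
\frac{d}{da}\,\frac{F(a)}{2a+4}\le2L+\frac1{a+2},\qquad\text{and hence}\qquad\frac{F(x)}{2x+4}\le1+4L+2Lx+\log(1+x/2).
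\]
Finally, \eqref{eq:step2} with $a=x$ and $y=1/(2x+4)$ shows
\[1+U(x)\le4L(x+2)+2+\log(1+x/2).\]
Inserting the two values of $L$ into this bound and using \eqref{eq:step1} proves the theorem.
\end{proof}

The gradient inequality has two further consequences which we need below.

\begin{Cor}\label{cor:tight}
Let $\lambda,K>0$. Uniformly over all exit times,
\[\sup_{t\ge0}\big\{|W(t)-W(\sigma)|-\lambda|t-\sigma|\big\}=\OP(1).\]
Also uniformly over all exit times, the modulus of continuity of $W$ on $[(\sigma-K)^+,\sigma+K]$ at scale $\eta$ tends to zero in probability as $\eta\to0$.
\end{Cor}

\begin{proof}
After time $\sigma$, both claims follow from the strong Markov property. Before time $\sigma$, the first claim is Theorem \ref{thm:bm} i) for rescalings of $W$ and $-W$. For the second claim we use Lemma \ref{lem:rev}. The integral of $|\psi_s|$ over any interval of length $\eta$ is at most $y\eta+\int_0^\sigma(|\psi_s|-y)^+ds$. By Proposition \ref{prop:grad} i) for $W$ and $-W$, the last integral has mean at most $11/(2y)$. Now take $y=\eta^{-1/2}$.
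\end{proof}

\begin{Lem}[Stability of passage times]\label{lem:stab}
Let $b_1,\dots,b_N\in[-\infty,\infty]$ with $b_N=\infty$, and let $\sigma_\epsilon:=\min\{t_j:j\ge1,\ W(t_j)<b_j-\epsilon\}$. Then, for all $\epsilon,\eta>0$,
\[\Pro[\sigma_0\ge\eta,\ \sigma_\epsilon-\sigma_0\ge\eta]\le\epsilon\sqrt{11/\eta}.\]
\end{Lem}

\begin{proof}
Let $u$ belong to $\sigma_0$. Let $Q_t(x)$ be the probability that a Brownian motion started in $x$ at time $t$ is below $b_j$ at some $t_j\in(t,t+\eta]$. Then
\begin{align*}
\Pro[t<\sigma_0\le t+\eta<\sigma_\epsilon]&=\int u(t,x)\big(Q_t(x)-Q_t(x+\epsilon)\big)\,dx\\
&=\int\big(u(t,x)-u(t,x-\epsilon)\big)Q_t(x)\,dx .
\end{align*}
Integrating the derivative of $r\mapsto e^{-y(r-x+\epsilon)}u(t,r)$ over $[x-\epsilon,x]$ shows
\[
u(t,x)-u(t,x-\epsilon)\le y\epsilon\,u(t,x)+\int_{x-\epsilon}^x(u_x-yu)^+(t,r)\,dr .
\]
Moreover, $0\le Q_t\le1$ and $\iint u(t,x)Q_t(x)\,dx\,dt=\int_0^\infty\Pro[t<\sigma_0\le t+\eta]\,dt\le\eta$. Integrating over $t>0$ and applying Proposition \ref{prop:grad} i), we obtain
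\[\eta\,\Pro[\sigma_0\ge\eta,\ \sigma_\epsilon-\sigma_0\ge\eta]\le y\epsilon\eta+\frac{11\epsilon}{4y}.\]
It remains to minimize over $y$.
\end{proof}

\section{Asymptotics under the alternative}\label{sec:alt}

We return to the model of Section \ref{sec:setup}. For $x>0$, let
\[
\Psi(x):=\big(4x+11+\log(1+x/2)\big)e^{-x},\qquad G(x):=2\sum_{j\ge1}(2j^2x-1)e^{-j^2x}.
\]
Let $\rho_n$ be the correlation of $\phi_1(X_{1,1})$ and $-\Delta^TT(X_{1,1})$. For example, $\rho_n=1$ if a fall of the cumulative sum of normal data triggers a decrease of their mean.

\begin{The}[The worst case over all capacities]\label{thm:main}
Let Assumptions \ref{ass:size} and \ref{ass:trigger} hold.
\begin{enumerate}
\item[i)] For every $c>0$,
\[\limsup_{n\to\infty}\ \sup_\kappa\ \Pro[k_n^*\notin\mathcal C_n(c)]\le\Psi(c).\]
\item[ii)] For every $c\ge0$ and $v>2c$,
\[\limsup_{n\to\infty}\ \sup_\kappa\ \Pro\Big[\max_{k\in\mathcal C_n(c)}\delta^2|k-k_n^*|>v\Big]\le\Psi\Big(\frac{(v-2c)^2}{8v}\Big).\]
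In particular, $\delta^2|\hat k_n-k_n^*|=\OP(1)$ uniformly in $\kappa$.
\item[iii)] If $\rho_n\to1$, then for every $c>0$,
\[\liminf_{n\to\infty}\ \sup_\kappa\ \Pro[k_n^*\notin\mathcal C_n(c)]\ge1-(1-e^{-c})(1-G(c)),\]
even if the supremum is restricted to a single affine capacity. The right-hand side equals $(4c-1)e^{-c}+\mathcal O(ce^{-2c})$ as $c\to\infty$.
\end{enumerate}
\end{The}

Both bounds on the non-coverage are of the form $(4+o(1))ce^{-c}$. Inverting them gives the following corollary.

\begin{Cor}[The optimal critical value]\label{cor:crit}
Let Assumptions \ref{ass:size} and \ref{ass:trigger} hold and $\rho_n\to1$. Let $c^*(\alpha)$ be the infimum of all $c$ with $\limsup_n\sup_\kappa\Pro[k_n^*\notin\mathcal C_n(c)]\le\alpha$. Then, as $\alpha\to0$,
\[c^*(\alpha)=\log(1/\alpha)+\log\log(1/\alpha)+\log4+o(1).\]
\end{Cor}

For a deterministic change point, the critical value is $\log(1/\alpha)+\log2+o(1)$. By Theorem \ref{thm:main} ii), the confidence set extends at most $(2c+\OP(\sqrt c))/\delta^2$ to either side of $k_n^*$ for large $c$, just as in the deterministic case.

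The lower bound comes from the next theorem, which identifies the limit law for an affine capacity.

\begin{The}[Limit distribution for an affine capacity]\label{thm:affine}
Let Assumptions \ref{ass:size} and \ref{ass:trigger} hold with $J=1$ and $\rho_n\to\rho$. For fixed $b,\mu\in\R$, let
\[\kappa_1(k)=k\,\E[\phi_1(X_{1,1})]+\sqrt{n\operatorname{Var}[\phi_1(X_{1,1})]}\;(b-\mu k/n).\]
For a Brownian motion $B$, put $\tau:=\inf\{t\ge\gamma:B(t)+\mu t<b\}$ and $p^*:=\Pro[\gamma<\tau<1-\gamma]$. Let $W_1,W_2$ be Brownian motions, $\mathcal R$ a three-dimensional Bessel process started at zero, and $\xi$ a Bernoulli variable with mean $p^*$, all independent. For $s\ge0$, define
\[
W^*(s):=W_2(s)-\frac s2,\qquad W^*(-s):=\xi\rho\,\mathcal R(s)+\sqrt{1-\xi\rho^2}\;W_1(s)-\frac s2 .
\]
Then
\[\big(\delta^2(\hat k_n-k_n^*),\ S_n(\hat k_n)-S_n(k_n^*)\big)\Rightarrow\big(\operatorname{arg\,max}W^*,\ \max W^*\big).\]
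If $\rho=1$, then for $c>0$,
\begin{align}
\Pro[k_n^*\in\mathcal C_n(c)]&\to(1-p^*)(1-e^{-c})^2+p^*(1-e^{-c})(1-G(c)),\label{eq:cover}\\
\Pro[\hat k_n<k_n^*]&\to\frac{1-p^*}2+p^*\Big(1-\frac{\pi^2}{\sinh^2\pi}\Big).\label{eq:early}
\end{align}
\end{The}

\begin{Rmk}
The limit in \eqref{eq:early} exceeds $1/2$, whereas the limit law in \cite[Theorem 4.12]{M22} is symmetric. The restriction to $I_n$ is not responsible for this. Consider a normal mean with known variance, and let $n\delta^2/\log n\to\infty$. The unrestricted estimator maximizes the absolute standardized CUSUM statistic, whose noise part is $\OP(\sqrt{\log n})$ uniformly in $k$. Its signal part at $k_n^*$ exceeds that at any $k\notin I_n$ by a positive multiple of $\sqrt n\,\delta$. So the two estimators agree with probability tending to one.
\end{Rmk}

Both theorems are proved by means of the following reduction to Section \ref{sec:bm}.

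\begin{Lem}\label{lem:local}
Let Assumptions \ref{ass:size} and \ref{ass:trigger} hold, for an arbitrary sequence of capacities. Then
\begin{equation}\label{eq:global}
\max_{k\in I_n}\Big\{S_n(k)-S_n(k_n^*)+\frac{\gamma^2}4\delta^2|k-k_n^*|\Big\}=\OP(1).
\end{equation}
Moreover, on a suitable probability space and uniformly for $s\ge0$ in compact sets,
\begin{equation}\label{eq:local}
\begin{split}
S_n(k_n^*-\lfloor s/\delta^2\rfloor)-S_n(k_n^*)&=W_n(\sigma_n-s)-W_n(\sigma_n)-s/2+\oP(1),\\
S_n(k_n^*+\lfloor s/\delta^2\rfloor)-S_n(k_n^*)&=\widetilde W_n(s)-s/2+\oP(1).
\end{split}
\end{equation}
Here $W_n$ is a standard Brownian motion, $\sigma_n\ge\gamma n\delta^2$ is a convex exit time in the sense of Remark \ref{rmk:multi}, and $\widetilde W_n$ is a standard Brownian motion independent of $(W_n,\sigma_n)$.
\end{Lem}

\begin{proof}
\emph{Coupling.} We use the following consequence of Zaitsev's multidimensional Koml\'os--Major--Tusn\'ady theorem \cite{Z98}. Let $Y_i$ be iid centred vectors in $\R^q$ with identity covariance and $\E[e^{a\|Y_1\|}]\le a'$ for some $a>0$. Then, for $n\ge2$, they can be coupled with a standard Brownian motion $B$ in $\R^q$ such that
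\[\E\Big[\max_{k\le n}\Big\|\sum_{i\le k}Y_i-B(k)\Big\|\Big]\le C(q,a,a')\log n.\]

We apply this to a standardized maximal subfamily of $\Phi:=(T,\phi_1,\dots,\phi_J)$ which is linearly independent modulo constants. The same subfamily works for all $n$, since the laws in an exponential family are equivalent. Near $\theta_A$, its exponential moments are uniformly bounded by H\"older's inequality, and its covariance is uniformly non-degenerate by continuity. As $\delta\log n\to0$, we obtain a Brownian motion $\mathbf W_n$ with the covariance matrix of $\Phi(X_{1,1})$ such that
\begin{equation}\label{eq:kmt}
\max_{k\le n}\Big\|\delta\sum_{i\le k}\big(\Phi(X_{1,i})-\E[\Phi(X_{1,1})]\big)-\mathbf W_n(\delta^2k)\Big\|=\oP(1).
\end{equation}

Let $\sigma_n/\delta^2$ be the change point obtained from Assumption \ref{ass:trigger} when the centred sums are replaced by $\delta^{-1}\mathbf W_n(\delta^2k)$. Then $\sigma_n$ is an exit time of $\mathbf W_n$ from polyhedra, on the grid $t_k=\delta^2k$. Both $\sigma_n$ and $\delta^2k_n^*$ are minima of $J$ one-sided passage times. Suppose that the error in \eqref{eq:kmt} is at most $\epsilon$ for each standardized flow. Then the two passage times of the $j$-th flow both lie between the Brownian passage times for the boundary shifted by $+\epsilon$ and by $-\epsilon$. All these times are at least $\gamma n\delta^2\to\infty$. By Lemma \ref{lem:stab},
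\[\limsup_{n\to\infty}\Pro[|\delta^2k_n^*-\sigma_n|\ge\eta]\le2J\epsilon\sqrt{11/\eta}.\]
Since $\epsilon$ is arbitrary, $\delta^2k_n^*-\sigma_n=\oP(1)$.

Let $\mathbf V_n$ consist of the first $d$ coordinates of $\mathbf W_n$. Then $W_n:=-\Delta^T\mathbf V_n/\delta$ is a standard Brownian motion. Put
\[R_l:=\sum_{k_n^*-l<i\le k_n^*}\big(T(X_{1,i})-A'(\theta_1)\big).\]
By conditioning as in Remark \ref{rmk:multi}, Corollary \ref{cor:tight} applies to each coordinate of $\mathbf V_n$. Together with \eqref{eq:kmt}, $\delta^2k_n^*-\sigma_n=\oP(1)$ and $\|\Delta\|=\mathcal O(\delta)$, it gives
\begin{equation}\label{eq:R}
\max_{l\le k_n^*}\{\delta\|R_l\|-\lambda\delta^2l\}=\OP(1),\qquad
\Delta^TR_{\lfloor s/\delta^2\rfloor}=W_n(\sigma_n-s)-W_n(\sigma_n)+\oP(1),
\end{equation}
for every $\lambda>0$ and uniformly for $s$ in compact sets.

\emph{Expansion of the likelihood.} Let $k=k_n^*-l\in I_n$ with $l\ge0$, and put $w_k:=(n-k_n^*)/(n-k)\in[\gamma,1]$. By Kolmogorov's maximal inequality for the two iid sequences, the averages of $T(X_i)$ before and after $k$ are
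\[A'(\theta_1)+\OP(n^{-1/2})\qquad\text{and}\qquad(1-w_k)A'(\theta_1)+w_kA'(\theta_2)+\OP(n^{-1/2}),\]
uniformly in $k$. The map $A'$ is a diffeomorphism near $\theta_A$, and $n^{-1/2}=o(\delta)$. Hence, with probability tending to one, the supremum defining $S_n(k)$ is attained at a point
\[\hat\vartheta(k)=(\theta_1,\ \theta_1+w_k\Delta)+\oP(\delta),\]
uniformly in $k$. With $\KL(\vartheta):=A(\vartheta)-A(\theta_1)-(\vartheta-\theta_1)^TA'(\theta_1)$, we have the identity
\[
\ell(k;\vartheta_1,\vartheta_2)-\ell(k_n^*;\vartheta_1,\vartheta_2)=(\vartheta_2-\vartheta_1)^TR_l-l\big(\KL(\vartheta_2)-\KL(\vartheta_1)\big).
\]
Its value at $\hat\vartheta(k)$ is an upper bound for $S_n(k)-S_n(k_n^*)$, and its value at $\hat\vartheta(k_n^*)$ is a lower bound. Taylor's formula gives, uniformly in $k$,
\begin{align*}
S_n(k)-S_n(k_n^*)&\le(w_k\Delta+\oP(\delta))^TR_l-l\delta^2\big(w_k^2/2+\oP(1)\big),\\
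S_n(k)-S_n(k_n^*)&\ge(\Delta+\oP(\delta))^TR_l-l\delta^2\big(1/2+\oP(1)\big).
\end{align*}
The upper bound and \eqref{eq:R} with a small $\lambda$ prove \eqref{eq:global} for $k\le k_n^*$. If $\delta^2l$ is bounded, then $w_k\to1$, and the first line of \eqref{eq:local} follows.

Finally, $(X_{2,k_n^*+i})_{i\ge1}$ is iid and independent of the first sequence. We couple it with an independent Brownian motion. Since $\Delta^TA''(\theta_2)\Delta/\delta^2\to1$, the analogue of \eqref{eq:R} holds for its partial sums. The same expansion, with the two regimes exchanged and $w_k=k_n^*/k$, proves the claims for $k\ge k_n^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:affine}]
Put $\nu:=n\delta^2$. In the construction of Lemma \ref{lem:local}, write the standardized flow coordinate of $\mathbf W_n$ as $\sqrt\nu B(\cdot/\nu)$, where $B$ is a standard Brownian motion. Then
\[W_n=\rho_n\sqrt\nu\,B(\cdot/\nu)+\sqrt{1-\rho_n^2}\;W^\perp\]
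for a Brownian motion $W^\perp$ independent of $B$, and hence of $\sigma_n$.

Let $\tau^*:=\tau\wedge(1-\gamma)$. We claim that $\sigma_n-\nu\tau^*=\oP(1)$. On $\{B(\gamma)+\mu\gamma<b\}$ and on $\{\tau>1-\gamma\}$, this follows from continuity of the paths and $\delta\to0$. The remaining event is $\{\gamma<\tau<1-\gamma\}$, up to a null set. On it, $\sigma_n\ge\nu\tau$. After time $\nu\tau$, the signed distance to the boundary is a Brownian motion started at zero with drift $\mu/\sqrt\nu\to0$. As the mesh $\delta^2$ tends to zero, this distance is negative at some grid point within any fixed time $\eta>0$, with probability tending to one. This proves the claim.

It remains to find the limit of $\sqrt\nu\,(B(\tau^*-s/\nu)-B(\tau^*))$. First let $\mu=0$ and condition on $B(\gamma)=z>b$. By Williams' time reversal theorem \cite{W74}, the process $B(\tau-s)-b$, $0\le s\le\tau-\gamma$, is a three-dimensional Bessel process $\mathcal R$ run from zero until its last visit to $z-b$. On $[0,K]$, the process $\sqrt\nu\,\mathcal R(\cdot/\nu)$ has the law of $\mathcal R$ and depends only on $\mathcal R|_{[0,K/\nu]}$. Blumenthal's zero-one law and reverse martingale convergence therefore give
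\[\E\big[Y\,\Lambda(\sqrt\nu\,\mathcal R(\cdot/\nu))\big]\to\E[Y]\,\E[\Lambda(\mathcal R)]\]
for every integrable $Y$ and every bounded measurable functional $\Lambda$ on $C[0,K]$.

We take for $Y$ the indicator of $\{\tau<1-\gamma\}$ times the Girsanov density on $[0,1]$ which introduces the drift $\mu$. The drift itself contributes only $\mu s/\sqrt\nu\to0$. Thus, for every $\mu$, the limit on $\{\gamma<\tau<1-\gamma\}$ is $\mathcal R$. On $\{\tau^*=\gamma\}$ and $\{\tau^*=1-\gamma\}$, the same argument applies to $B$ reversed at a fixed time, and the limit is a Brownian motion.

Hence the process in \eqref{eq:local} converges weakly to $W^*$ on compact sets. The maximizer of $W^*$ is almost surely unique. Indeed, the two arms are independent, the maximum of the right arm is positive with a continuous law, and away from zero the increments of each arm are locally absolutely continuous with respect to Brownian motion. By \eqref{eq:global}, the rescaled estimator is tight. The joint convergence now follows from the continuous mapping theorem.

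Let $\rho=1$. The process $(1-t)\mathcal R(t/(1-t))$ is a normalized Brownian excursion. By Chung \cite{C76} and Kennedy \cite{K76}, its maximum exceeds $a$ with probability $2\sum_{j\ge1}(4j^2a^2-1)e^{-2j^2a^2}$. By scaling,
\[\Pro\Big[\max_{s\ge0}\{\mathcal R(s)-s/2\}>x\Big]=\Pro\Big[\max_{s\ge0}\frac{\mathcal R(s)}{1+s}>\sqrt{x/2}\Big]=G(x).\]
Since $\max_{s\ge0}\{W_2(s)-s/2\}$ is standard exponential, we obtain \eqref{eq:cover}. Finally, \eqref{eq:early} follows from
\[\int_0^\infty e^{-x}G(x)\,dx=2\sum_{j\ge1}\frac{j^2-1}{(j^2+1)^2}=1-\frac{\pi^2}{\sinh^2\pi},\]
where the last step is the identity $\sum_{j\in\mathbb Z}(j+z)^{-2}=\pi^2/\sin^2(\pi z)$ at $z=\mathrm i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For i) and ii), it suffices to consider an arbitrary sequence of capacities. Let $Z_n$ and $\widetilde Z_n$ be the processes on the right-hand sides of \eqref{eq:local}, without the error terms. By \eqref{eq:global}, all $k\in I_n$ with $S_n(k)\ge S_n(k_n^*)-c$ satisfy $\delta^2|k-k_n^*|\le K$, outside an event whose limiting probability tends to zero as $K\to\infty$. These $k$ include all points of $\mathcal C_n(c)$. Put $t_*:=\gamma n\delta^2/2$. Then $t_*\to\infty$, and $K\le\sigma_n-t_*$ for large $n$.

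i) Fix $\epsilon\in(0,c)$. If $k_n^*\notin\mathcal C_n(c)$, then by \eqref{eq:local}, apart from events of negligible probability, $Z_n$ or $\widetilde Z_n$ exceeds $c-\epsilon$ on $[0,K]$. For $Z_n$ we use Theorem \ref{thm:bm} ii) and Remark \ref{rmk:multi}. For $\widetilde Z_n$ the probability is at most $e^{-(c-\epsilon)}$. The sum of the two bounds converges to $\Psi(c-\epsilon)$. Now let $K\to\infty$ and $\epsilon\to0$.

ii) In the same way, for small $\epsilon>0$, it suffices to bound the probability that $Z_n(s)$ or $\widetilde Z_n(s)$ is at least $-c-\epsilon$ for some $s\in[v,K]$. Let $\lambda:=(v-2c)/(2v)$. If $Z_n(s)\ge-c-\epsilon$ for such an $s$, then
\[\lambda Z_n(s)+\frac{\lambda(1-\lambda)}2\,s\ \ge\ \frac{(v-2c)^2}{8v}-\epsilon .\]
The left-hand side is the value at time $\lambda^2s$ of the process $Z$ belonging to the Brownian motion $\lambda W_n(\cdot/\lambda^2)$ and the convex exit time $\lambda^2\sigma_n$. We apply Theorem \ref{thm:bm} ii) with $\lambda^2t_*$ in place of $t_*$, rescale $\widetilde Z_n$ likewise, and conclude as in i).

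iii) Put $\kappa_j\equiv-\infty$ for $j\ge2$, and choose $\kappa_1$ as in Theorem \ref{thm:affine} with $\mu=2b$. As $b\to-\infty$, we have $\tau\to1/2$ and hence $p^*\to1$. The claim follows from \eqref{eq:cover}.
\end{proof}

For normal data with known parameters no approximation is needed, and the trigger may be any set.

\begin{Prop}[Arbitrary sets, finite samples]\label{prop:finite}
Let $X_{1,i}\sim\mathcal N(\mu_1,\Sigma)$ and $X_{2,i}\sim\mathcal N(\mu_2,\Sigma)$ in $\R^m$, with $\mu_1\ne\mu_2$ and $\Sigma$ positive definite. Let $k_n^*$ be the first $k$ with $\sum_{i\le k}X_{1,i}\notin D_k$, for arbitrary Borel sets $D_k\subset\R^m$ with $D_{n-1}=\emptyset$. Let $\ell(k)$ be the log-likelihood of the location $k$ at the true parameters. Then, for all $n\ge2$ and $c>0$,
\[\Pro\Big[\max_{1\le k<n}\ell(k)-\ell(k_n^*)>c\Big]\le\big(11c+25+\log(1+c/2)\big)e^{-c}.\]
\end{Prop}

\begin{proof}
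Put $\Delta:=\Sigma^{-1}(\mu_2-\mu_1)$ and $\delta^2:=\Delta^T\Sigma\Delta$. Embed the centred partial sums of the first sequence in a Brownian motion. Then $-\Delta^T\sum_{i\le k}(X_{1,i}-\mu_1)=W(\delta^2k)$ for a standard Brownian motion $W$, and $\sigma:=\delta^2k_n^*$ is an exit time as in Remark \ref{rmk:multi}. For $k\le k_n^*$, we have $\ell(k)-\ell(k_n^*)=Z(\delta^2(k_n^*-k))$, so Theorem \ref{thm:bm} i) applies. For $k\ge k_n^*$, the process $\exp(\ell(k)-\ell(k_n^*))$ is a martingale with mean one given $k_n^*$. It exceeds $e^c$ with probability at most $e^{-c}$.
\end{proof}

\section{Numerical illustration}\label{sec:num}

All numbers in this section are evaluations of explicit formulas. In Table \ref{tab}, the lower bounds are rounded down and the upper bounds are rounded up.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c}
$\alpha$ & deterministic & necessary for & sufficient for & sufficient for\\
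 & change point & affine capacities & all capacities & all Borel sets\\
 & & Theorem \ref{thm:main} iii) & Theorem \ref{thm:main} i) & Proposition \ref{prop:finite}\\ \hline
0.10 & 2.97 & 5.30 & 5.89 & 6.94\\
0.05 & 3.68 & 6.15 & 6.67 & 7.71\\
0.01 & 5.30 & 8.04 & 8.45 & 9.49
\end{tabular}
\caption{Critical values $c$ for coverage $1-\alpha$.}\label{tab}
\end{table}

\textbf{The threshold rule of \cite{M22}:} The simulated model corresponds to Theorem \ref{thm:affine} with $\gamma=0.1$, $b=-1$ and $\mu=-2$, for which $p^*\approx0.88$. For a change in the volatility alone we have $\rho=0$, so the classical limit law is correct, as reported there. For a decrease of the mean we have $\rho=1$. Then $\hat k_n$ precedes $k_n^*$ with limiting probability about $0.88$ instead of $1/2$, and the classical $95\%$ set has limiting coverage about $0.70$. As $p^*\to1$, this coverage falls to $0.66$.

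\medskip
\textbf{Conclusion:} For a change point caused by an unknown capacity, the classical estimator and its rate remain valid, but the critical values have to be raised. We have determined the necessary increase up to $o(1)$ as $\alpha\to0$, and up to less than $0.6$ at the three usual levels.

Two questions are left open. We conjecture that the lower bound in Theorem \ref{thm:main} iii) is the exact worst case for every fixed $c$, whereas we have proved this only up to a factor tending to one as $c\to\infty$. For non-convex sets, our bound has the same order $ce^{-c}$, but we do not know whether the constant $11$ can be replaced by $4$ for changes in the middle of the data.

\begin{thebibliography}{99}

\bibitem{CS26} C.~Chen and T.~Stengos. Threshold regression with a nearly integrated threshold variable. arXiv:2610.39871, 2026.

\bibitem{C76} K.~L. Chung. Excursions in Brownian motion. \emph{Ark. Mat.}, 14:155--177, 1976.

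\bibitem{CH97} M.~Cs\"org\H{o} and L.~Horv\'ath. \emph{Limit Theorems in Change-Point Analysis}. Wiley, 1997.

\bibitem{HP86} U.~G. Haussmann and E.~Pardoux. Time reversal of diffusions. \emph{Ann. Probab.}, 14:1188--1205, 1986.

\bibitem{HR26a} R.~Hore and A.~Ramdas. Conformal changepoint localization. arXiv:2602.06267, 2026.

\bibitem{HR26b} R.~Hore and A.~Ramdas. Changepoint localization via nested exchangeability tests: from point estimates to confidence intervals. arXiv:2611.07399, 2026.

\bibitem{K76} D.~P. Kennedy. The distribution of the maximum Brownian excursion. \emph{J. Appl. Probab.}, 13:371--376, 1976.

\bibitem{K10} Yu.~A. Kutoyants. On identification of the threshold diffusion processes. arXiv:1003.3539, 2010.

\bibitem{M22} C.~Milbradt. Parametric change point detection with random occurrence of the change point. arXiv:2207.02538, 2022.

\bibitem{Mo08} G.~V. Moustakides. Sequential change detection revisited. \emph{Ann. Statist.}, 36:787--807, 2008.

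\bibitem{P73} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem{R90} Y.~Ritov. Decision theoretic optimality of the CUSUM procedure. \emph{Ann. Statist.}, 18:1464--1469, 1990.

\bibitem{SR26} A.~Saha and A.~Ramdas. Distribution-free changepoint localization after sequential change detection. arXiv:2606.01256, 2026.

\bibitem{S88} D.~Siegmund. Confidence sets in change-point problems. \emph{Internat. Statist. Rev.}, 56:31--48, 1988.

\bibitem{W74} D.~Williams. Path decomposition and continuity of local time for one-dimensional diffusions, I. \emph{Proc. London Math. Soc. (3)}, 28:738--768, 1974.

\bibitem{W86} K.~J. Worsley. Confidence regions and tests for a change-point in a sequence of exponential family random variables. \emph{Biometrika}, 73:91--104, 1986.

\bibitem{Z98} A.~Yu. Zaitsev. Multidimensional version of the results of Koml\'os, Major and Tusn\'ady for vectors with finite exponential moments. \emph{ESAIM Probab. Stat.}, 2:41--108, 1998.

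\end{thebibliography}

\end{document}
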